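# A Short Proof of Optimality for Greedy Robust Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse tells a person rejected by a classifier how to change their features, and a robust recourse anticipates that the classifier may be retrained. Kayastha, Gkatzelis, and Jabbari showed that, for generalized linear models, a greedy algorithm finds an optimally robust or an optimally consistent recourse in polynomial time. We give a short, self-contained proof of their theorem. The key fact is that the one-dimensional function minimized in each iteration is a lower bound on the worst-case price of every recourse with a higher score. This inequality is checked one coordinate at a time, and it replaces the exchange argument and case analysis of the original proof.

## 1 Introduction

When a model denies someone a loan, *algorithmic recourse* recommends an inexpensive change that would reverse the decision (Wachter et al., 2018; Ustun et al., 2019). The model may be updated before the person acts, so Upadhyay et al. (2021) proposed evaluating a recommendation against the worst nearby model.

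Kayastha et al. (2026) added an unreliable prediction of the updated model. They evaluate a recourse against both the worst model (robustness) and the predicted one (consistency). Their main theorem says that a greedy algorithm optimizes either objective exactly for generalized linear models.

Their proof passes to a specialized algorithm and perturbs the weights to remove ties. It then establishes three structural lemmas and compares the output with a hypothetical better optimum. The comparison has three cases, according to which recourse costs more, and the equal-cost case is an exchange argument with three further scenarios.

**Our Results.** We prove the same theorem with one inequality and an induction. We view the algorithm as buying worst-case score at the cheapest available rate. The current rate is a Lagrange multiplier for the current iterate, so no recourse can buy additional score more cheaply. The proof needs no information about the structure of an optimum, no exchange argument, and no perturbation. It applies directly to the coordinate selection rule named in the theorem, and it bounds the number of iterations by $d+2$ for $d$ features.

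### 1.1 Related Work

The theorem and the algorithm are due to Kayastha et al. (2026), whose Appendix B.2 contains the only earlier proof we know. Kyaw et al. (2026) study model changes in other norms; they restate the robust case of the theorem and refer to the original proof. Turbal et al. (2026) and Jabbari (2026) give guarantees for other algorithms, over ellipsoidal and finite sets of models, respectively.

We keep three ideas from Kayastha et al.: the price depends only on a cost and an inner product, the worst model is determined coordinatewise, and the algorithm uses weights in decreasing order of magnitude. These are their Observation B.2 and Lemmas B.3 and B.5. We derive what we need of each.

The remaining tools are classical. Minimizing a linear function over a box is standard in robust optimization (Ben-Tal et al., 2009). Buying at the best rate is the fractional knapsack rule (Dantzig, 1957). Certifying a solution through a separable Lagrangian is the method of Everett (1963), and Fox (1966) used it to analyze incremental allocation. Our contribution is to recognize this certificate in the line searches of the recourse algorithm. No result from these works is assumed below.

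## 2 Preliminaries

A generalized linear model has the form $f_\theta(x)=g(\theta\cdot x)$, where $x,\theta\in\mathbb R^d$ and $g:\mathbb R\to[0,1]$ is non-decreasing. The loss $\ell(p,1)$ decreases with $p$, so $\varphi(z)=\ell(g(z),1)$ is non-increasing. Given an instance $x_0$ and a parameter $\lambda\ge0$, the *cost* and the *price* of a recourse $x\in\mathbb R^d$ are

$$c(x)=\|x-x_0\|_1,\qquad J(x,\theta)=\varphi(\theta\cdot x)+\lambda c(x).$$

The current model $\theta_0$ may be replaced by any model in $\Theta_\alpha=\{\theta:\|\theta-\theta_0\|_\infty\le\alpha\}$. The *worst-case price* of $x$ is

$$P(x)=\max_{\theta\in\Theta_\alpha}J(x,\theta).$$

We write $x[j]$ for the $j$-th coordinate of $x$ and $e_j$ for the $j$-th unit vector, and we set $\operatorname{sgn}(0)=0$.

## 3 Learning-Augmented Framework

The designer also receives a prediction $\hat\theta\in\Theta_\alpha$ of the updated model.

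**Definition 3.1 (Robustness).** The robustness of $x$ is $R(x,\alpha)=P(x)-\inf_yP(y)$.

**Definition 3.2 (Consistency).** The consistency of $x$ is $C(x,\hat\theta)=J(x,\hat\theta)-\inf_yJ(y,\hat\theta)$.

The objective is $\beta R(x,\alpha)+(1-\beta)C(x,\hat\theta)$, and the theorem concerns $\beta\in\{0,1\}$.

### 3.1 Computing Robust/Consistent Recourses

Below is Algorithm 1 of Kayastha et al. for these values of $\beta$, with its subroutine written inline. The initialization is the one spelled out in their Algorithm 4. We omit their linearization step, which returns $\theta_0$ for a generalized linear model.

**Algorithm 1** (Kayastha et al., 2026)

```
Input: x0, θ0, φ, λ, α, β, θ̂        Output: x′
 1  if β = 0 then (θ0, α) ← (θ̂, 0)
 2  x′ ← x0;   Active ← { j : x0[j] ≠ 0 or |θ0[j]| > α }
 3  for all j: θ′[j] ← θ0[j] − α·sgn(x0[j]), using sgn(θ0[j]) if x0[j] = 0
 4  while Active ≠ ∅ do
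 5      for j ∈ Active do
 6          Δ_j ← a minimizer of Δ ↦ J(x′ + Δ·e_j, θ′), taking 0 if 0 is one
 7          if Δ_j·(x′[j] − x0[j]) < 0 then Δ_j ← 0        ▷ never move back
 8      i ← any j ∈ Active that minimizes J(x′ + Δ_j·e_j, θ′)
 9      if Δ_i = 0 then break
10      if x′[i] = 0 or sgn(x′[i] + Δ_i) = sgn(x′[i]) then
11          x′[i] ← x′[i] + Δ_i                            ▷ full step
12      else
13          x′[i] ← 0                                      ▷ cut step
14          if |θ0[i]| > α then θ′[i] ← θ0[i] + α·sgn(x0[i])
15          else remove i from Active
16  return x′
```

The listing makes explicit four conventions that the original text and proof use but the printed pseudocode omits:

1. Consistency is handled as robustness with radius zero around $\hat\theta$ (line 1). This is the reduction in their Appendix B.2.
2. Only active coordinates are searched (line 5), as in their Algorithm 4.
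3. A coordinate may leave zero (line 10), as their description of the algorithm requires.
4. A search that cannot improve the price returns zero (line 6), as their Appendix B.2 presumes.

Appendix A.2 shows that the algorithm can fail if any of these is dropped. All other ties may be broken arbitrarily.

**Theorem 3.3** (Kayastha et al., 2026, Theorem 3.3)**.** *Let $f_\theta$ be a generalized linear model and let $\beta\in\{0,1\}$. If the one-dimensional problems in line 6 are convex and solvable in polynomial time, then Algorithm 1 runs in polynomial time and returns*

$$x'\in\arg\min_x\ \beta R(x,\alpha)+(1-\beta)C(x,\hat\theta).$$

*Proof Sketch.* Call $s(x)=\min_{\theta\in\Theta_\alpha}\theta\cdot x$ the *score* of $x$. Let $\rho$ be the lowest rate at which a single coordinate can currently buy score. The next iteration minimizes

$$\psi(t)=\varphi(s(x')+t)+\lambda c(x')+\rho t$$

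over $t\ge0$ and moves toward the minimizer. Past purchases were made at rates at most $\rho$, and all remaining ones have rates at least $\rho$. Hence $x'$ minimizes the separable function $\lambda c-\rho s$, and every recourse with score $s(x')+t$ has worst-case price at least $\psi(t)$.

Since $\psi$ is non-increasing up to its minimizer, no step passes over the score of a better recourse. When the algorithm stops, no higher score is better either. Appendix A.1 gives the full proof. ∎

The convexity hypothesis is the one in the original statement. It holds whenever $\varphi$ is convex, as the original proof assumes. Logistic regression with cross-entropy loss is an example.

## 4 Conclusion and Discussion

The greedy algorithm is optimal because each line search provides a lower bound for all recourses of higher score. The proof uses line 8 only to select a coordinate with the lowest rate. It therefore also covers selecting the active coordinate with the largest $|\theta'[j]|$, which is the rule analyzed in the original appendix. For $0<\beta<1$ the objective depends on two different scores, and neither the original theorem nor our argument covers that case.

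## A Omitted Details from Section 3.1

### A.1 Proof of Theorem 3.3

If $\beta=0$, line 1 replaces $\Theta_\alpha$ by $\{\hat\theta\}$. For both values of $\beta$, it therefore suffices to show that the output minimizes $P$. Since $\varphi$ is non-increasing, the worst model minimizes $\theta\cdot x$, which gives

$$P(x)=\varphi(s(x))+\lambda c(x),\qquad s(x)=\sum_j s_j(x[j]),\qquad s_j(u)=\theta_0[j]\,u-\alpha|u|.$$

Each $s_j$ is concave and consists of two linear pieces through the origin. Its right derivative is $\theta_0[j]+\alpha$ on $(-\infty,0)$ and $\theta_0[j]-\alpha$ on $[0,\infty)$.

Negating both $x_0[j]$ and $\theta_0[j]$ reflects the problem and the run in coordinate $j$. We may thus assume that $\theta'\ge0$ after line 3. We first record what the algorithm maintains.

**Observation A.1.** *Initially and after every step, $x'\ge x_0$ and:*

- *if $j$ is active, then $\theta'[j]$ is non-negative and is the right derivative of $s_j$ at $x'[j]$;*
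- *if $j$ is inactive, then $x'[j]=0$, and this point maximizes $s_j$.*

*In particular, $\theta'\cdot x'=s(x')$. Moreover, if $\Delta_j\ne0$ after line 7, then $\Delta_j>0$ and $\theta'[j]>0$.*

*Proof.* An inactive coordinate has $x'[j]=0$ and $|\theta_0[j]|\le\alpha$, so $s_j\le0=s_j(0)$. The other invariants hold initially by lines 2 and 3. Suppose they hold before an iteration.

A nonzero $\Delta_j$ that survives line 7 increases the cost but strictly lowers $J(\cdot,\theta')$. It must therefore increase the inner product with $\theta'$, so $\Delta_j>0$ and $\theta'[j]>0$. A full step stays within one piece of $s_i$. A cut step raises $x'[i]$ from a negative value to zero, so $x_0[i]<0$ and $\theta_0[i]+\alpha=\theta'[i]>0$. If $i$ stays active, then $\theta_0[i]>\alpha$, and line 14 sets $\theta'[i]$ to the new right derivative $\theta_0[i]-\alpha>0$. ∎

Call $j$ *useful* if it is active and $\theta'[j]>0$, and call $\lambda/\theta'[j]$ its *rate*. The next two lemmas concern any state of the algorithm that has a useful coordinate. Let $\rho$ be the smallest rate in that state, and define

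$$\psi(t)=\varphi(s(x')+t)+\lambda c(x')+\rho t\qquad(t\ge0).$$

Thus $\psi(0)=P(x')$. The entries of $\theta'$ never increase and the active set never grows, so $\rho$ never decreases during the run.

Our first lemma says that an iteration minimizes $\psi$.

**Lemma A.2.** *The function $\psi$ is convex. If $0$ minimizes $\psi$, the algorithm stops. Otherwise it selects a coordinate $i$ of rate $\rho$, and $t^*=\theta'[i]\Delta_i>0$ minimizes $\psi$.*

*Proof.* For useful $j$ and $t\ge0$, Observation A.1 gives

$$J\Big(x'+\frac{t}{\theta'[j]}\,e_j,\ \theta'\Big)=\psi(t)+\Big(\frac{\lambda}{\theta'[j]}-\rho\Big)t.\tag{1}$$

Taking $j$ of rate $\rho$ shows that $\psi$ is convex. Line 7 discards only negative minimizers, and then convexity makes zero a best non-negative move. Hence lines 5–8 minimize (1) over useful $j$ and $t\ge0$, and they propose a move only if it is a strict improvement. The last term of (1) is non-negative, and for $t>0$ it vanishes exactly when $j$ has rate $\rho$. ∎

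Our second lemma says that changing several coordinates cannot beat $\psi$.

**Lemma A.3.** *If $s(y)=s(x')+t$ with $t\ge0$, then $P(y)\ge\psi(t)$.*

*Proof.* We show that $x'[j]$ minimizes the convex function $h_j(u)=\lambda|u-x_0[j]|-\rho s_j(u)$. Let $a\ge b$ be the left and right derivatives of $s_j$ at $x'[j]$. By Observation A.1, $a\ge0$.

The right derivative of $h_j$ at $x'[j]$ is $\lambda-\rho b$. This is non-negative because either $b\le0$, or $j$ is useful with rate $\lambda/b\ge\rho$.

If $j$ has never moved, the left derivative is $-\lambda-\rho a\le0$. Otherwise it is $\lambda-\rho a$. This is also non-positive: when $j$ last moved, its rate $\lambda/a$ was the smallest one by Lemma A.2, so $\lambda/a\le\rho$.

Summing $h_j(y[j])\ge h_j(x'[j])$ over $j$ gives $\lambda c(y)\ge\lambda c(x')+\rho t$. Now add $\varphi(s(y))$ to both sides. ∎

*Proof of Theorem 3.3.* We show by induction that every iterate $x'$ satisfies

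$$P(y)\ge P(x')\quad\text{whenever }s(y)\le s(x').\tag{2}$$

This holds for $x_0$ because $\varphi$ is non-increasing and $c(x_0)=0$.

Consider a step from $x'$ to $x''$. It follows one linear piece at rate $\rho$, so $s(x'')=s(x')+\delta$ and $P(x'')=\psi(\delta)$ for some $\delta\in(0,t^*]$. By convexity, $\psi$ is non-increasing on $[0,t^*]$. Take any $y$ with $t=s(y)-s(x')\le\delta$. Using (2) if $t\le0$ and Lemma A.3 if $t>0$, we get

$$P(y)\ \ge\ \psi(\max\{t,0\})\ \ge\ \psi(\delta)\ =\ P(x'').$$

This proves (2) for $x''$.

Now suppose the algorithm stops at $x'$. If no coordinate is useful, then each $x'[j]$ maximizes $s_j$, so (2) covers every $y$. Otherwise $0$ minimizes $\psi$ by Lemma A.2, and Lemma A.3 gives $P(y)\ge\psi(0)=P(x')$ for every $y$ not covered by (2). Thus $x'$ minimizes $P$.

Finally, coordinates only increase, so there are at most $d$ cut steps. A full step leaves $\rho$ unchanged and replaces $\psi$ by $t\mapsto\psi(t^*+t)$. This function is minimized at zero, so the next iteration stops. There are therefore at most $d+2$ iterations, each solving at most $d$ one-dimensional problems. ∎

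### A.2 Necessity of the Conventions and of Convexity

These examples concern only the formulation of Theorem 3.3 and are not used in its proof. Unless stated otherwise, take $d=1$, $x_0=-1$, $\theta_0=1$, $\lambda=1/2$, and $\beta=1$. Let $\varphi(z)=\max\{0,1-z\}$, which is the cross-entropy loss for $g(z)=\min\{1,e^{z-1}\}$.

**Convention 1.** Let $\beta=0$ and $\alpha=\hat\theta=1$. Suppose the search uses $\hat\theta$ but line 14 keeps the original $\alpha$. The coordinate is then cut at zero and deactivated. The output has price $3/2$, whereas $J(1,\hat\theta)=1$.

**Convention 2.** Let $d=2$, $x_0=(-1,0)$, $\theta_0=(1,2)$, and $\alpha=1$. The first step deactivates coordinate 1 and leaves $\theta'=(2,1)$. If that coordinate is still searched, the output is $(1/2,0)$. Its worst-case price is $7/4$, whereas $P((0,1))=1$.

**Convention 3.** Let $\alpha=0$. After reaching zero, the search proposes $\Delta=1$. If leaving zero counts as a sign change, this move is cut back to zero forever.

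**Convention 4.** Let $\alpha=0$ and $\lambda=1$. Every point of $[-1,1]$ is optimal. If the solver always proposes the point $x'/2$, the loop never ends.

**Convexity.** Let $\alpha=1$, and use squared loss with $g(z)=\min\{1,\max\{0,z\}\}$. Initially $\theta'=2$. We have $J(1/2,\theta')=3/4$, while $J(x,\theta')\ge1$ for all $x\le0$. The first step is therefore cut at zero, and the coordinate is deactivated. The output is not optimal, since $P(0)=3/2>1=P(x_0)$.
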